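# The number of samples needed for a nearly orthogonal discrete Hankel transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fourier–Bessel expansion with $N$ terms is sampled at $M$ points of $(0,1)$, and its coefficients are recovered by a quadrature rule with positive weights. For each fixed order $\nu\ge0$ other than $1/2$, the least $M$ that gives a relative accuracy of $e^{-L}$ is shown to be $N+(2\pi^2)^{-1}L\log(N/L)+\mathcal O(L+\log^2N)$ for $1\le L\le cN$. The lower bound covers all choices of points and positive weights, and a conformally mapped Gauss rule attains it. Moreover, for large $N$, no $N$-point rule has an error below $N^{-3}(\log N)^{-31}$, an accuracy of $N^{-p}$ with fixed $p>3$ takes $\Theta(\log^2N)$ extra points, and exact recovery requires oversampling by at least a constant factor.

## 1. Introduction

Let $\nu\geq0$ and let $j_n$ be the $n$th positive zero of $J_\nu$. The Fourier–Bessel functions
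$$
\phi_n(r)=\frac{\sqrt{2r}\,J_\nu(j_nr)}{|J_{\nu+1}(j_n)|},\qquad n\ge1,
$$
form an orthonormal basis of $L^2(0,1)$. A discrete Hankel transform (DHT) evaluates $\sum_{n\le N}c_n\phi_n$ at points $r_1,\dots,r_M$. That is, it applies the matrix $\Phi=(\phi_n(r_k))$. The usual inverse transform replaces the integrals for the coefficients by weighted sums, and so relies on the relation
$$
\Phi^\intercal D_{\underline w}\Phi\approx I_N,\qquad D_{\underline w}=\operatorname{diag}(w_1,\dots,w_M). \tag{1.1}
$$

The standard choice, due to Johnson [11], is $M=N$, $r_k=j_k/j_{N+1}$, and $w_kr_k=2/(j_{N+1}J_{\nu+1}(j_k))^2$. Townsend [16] derived a fast algorithm for this transform when $\nu=0$. He checked it against a diagonally rescaled form of (1.1), and reported an error that decays like $\mathcal O(N^{-2})$ until rounding errors take over [16, Sec. 6.1]. His forward transform meets any accuracy goal, but the error in (1.1) belongs to the grid and does not respond to that goal. In this paper we determine how far (1.1) can be improved by moving the points, changing the weights, and taking more samples.

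A *rule* consists of points $r_k\in(0,1)$ and weights $w_k>0$ for $1\le k\le M$. Its *defect* is $\|\Phi^\intercal D_{\underline w}\Phi-I_N\|_2$. Let $M_\nu(N,\epsilon)$ be the least number of points in a rule with defect at most $\epsilon$. When $\nu=1/2$ we have $\phi_n=\sqrt2\sin(n\pi r)$, and the discrete sine transform gives $M_{1/2}(N,0)=N$. Every other order behaves differently.

**Theorem 1.1.** *Fix $\nu\ge0$ with $\nu\ne1/2$. There are $c,C>0$, depending only on $\nu$, such that for $1\le L=\log(1/\epsilon)\le cN$,*
$$
\left|M_\nu(N,\epsilon)-N-\frac{L}{2\pi^2}\log\frac NL\right|\le C\,(L+\log^2N).
$$

This gives the number of extra points up to a factor $1+o(1)$ whenever $L/\log N\to\infty$ and $L/N\to0$. A second theorem treats rules with few or no extra points.

**Theorem 1.2.** *Fix $\nu\ge0$ with $\nu\neq1/2$. For large $N$, every rule with $N\le M\le N+\log^2N$ points has defect greater than*
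$$
N^{-3}(\log N)^{-31}\exp\!\big(-90\sqrt{M-N}\,\big).
$$

**Corollary 1.3.** *Fix $\nu\ge0$ with $\nu\neq1/2$. (a) For each fixed $p>3$, $M_\nu(N,N^{-p})-N=\Theta(\log^2N)$. (b) There is a $c'>0$ such that, for large $N$, every rule with defect $0$ has at least $(1+c')N$ points.*

The lower bounds are the main contribution. Products of sines are even about $r=1$, which is why the trapezium rule integrates them without an endpoint correction. Products of Fourier–Bessel functions are very nearly even there, so one might expect most of this saving to remain. We show that at high accuracy it is lost. An exact identity, which contains the factor $\nu^2-1/4$, forces a rule that is accurate on solutions of Bessel's equation with a Dirichlet condition to be accurate also on many combinations of solutions with a Neumann condition. The price is a factor of order $N^3$ in the error. These additional functions then require additional points.

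Throughout, $\nu$ is fixed and $\mu=\nu^2-1/4$. The constants $c$ and $C$, and the meaning of "large $N$", depend only on $\nu$. The inner product and norm are those of $L^2(0,1)$, and $V_N$ is the real span of $\phi_1,\dots,\phi_N$. The error of a rule is
$$
\mathcal E[f]=\sum_{k=1}^Mw_kf(r_k)-\int_0^1f(r)\,dr .
$$
The defect is at most $\epsilon$ exactly when $|\mathcal E[fg]|\le\epsilon\|f\|\|g\|$ for all $f,g\in V_N$. A defect below $1$ forces $\Phi$ to have rank $N$, so that $M\ge N$.

Section 2 reviews earlier work, and Section 3 collects three properties of Bessel functions. In Section 4 we construct a rule that gives the upper bound. In Section 5 we derive a lower bound with two free parameters, which are selected in Section 6.

## 2. Existing results

### 2.1. The grid of Bessel zeros

Johnson's transform was rediscovered and developed in [8, 13, 19], and its operational rules are worked out in [2]. Its defect is small enough that (1.1) is sometimes used as an identity, for example in [20]. We are not aware of an earlier lower bound on the defect that holds for all grids.

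### 2.2. Fast algorithms

The algorithm in [16] needs points that are close to equally spaced. Beckman and O'Neil [5] removed this restriction. For fixed integer order and fixed tolerance, their method evaluates an $N$-term expansion at any $\mathcal O(N)$ points of $(0,1)$ in $\mathcal O(N\log N)$ operations. The points can therefore be chosen for the sake of (1.1).

### 2.3. Quadrature for bandlimited functions

Rules that integrate *all* functions of a given bandwidth can be built from prolate spheroidal wave functions [18]. Their size is governed by the eigenvalue asymptotics of Landau and Widom [12] and of Bonami and Karoui [6]. The upper bound in Theorem 1.1 is what this theory predicts. Our direct proof combines the transplanted Gauss rules of Hale and Trefethen [9] with the elliptic change of variables used in [6].

This theory does not supply our lower bound, because (1.1) tests a rule only on the products $\phi_m\phi_n$. For $\nu=1/2$ the bandwidth is essentially the same, and yet $N$ points suffice.

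### 2.4. Marcinkiewicz–Zygmund inequalities

The defect is the distortion in an $L^2$ Marcinkiewicz–Zygmund inequality. See [1] for computations with polynomial spaces, and [3] for the number of points required by general spaces. Here the space is fixed, and the question concerns the term that follows its dimension $N$.

## 3. Three properties of Bessel functions

### 3.1. Elementary bounds

We use the standard estimates [15, Chap. 10], [17]
$$
j_n=\pi n+\mathcal O(1),\qquad |J_{\nu+1}(j_n)|\asymp n^{-1/2},\qquad |J_\nu(z)|+|J_\nu'(z)|\le C|z|^{-1/2}e^{|\operatorname{Im}z|}, \tag{3.1}
$$
where $\operatorname{Re}z\ge0$ and $|z|\ge1$. They give $|\phi_n'|\le Cn$ on $[1/2,1]$. On $(0,1/2]$ we use $|J_\nu(t)|\le Ct^\nu$ instead. Together these show that
$$
\phi_1(r)\asymp r^{\nu+1/2}(1-r),\qquad|\phi_n(r)|\le Cn^{\nu+1}\phi_1(r),\qquad 0<r<1. \tag{3.2}
$$

Let $S\ge1$ be a frequency scale, let $h=1/S$, and put
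$$
\mathcal H=h^2\Big(-\frac{d^2}{dr^2}+\frac{\mu}{r^2}\Big).
$$
Define $u_x$ and $v_x$ as the solutions of $\mathcal H\psi=x\psi$ with
$$
u_x(1)=0,\quad u_x'(1)=S,\qquad v_x(1)=1,\quad v_x'(1)=0.
$$
Primes denote derivatives in $r$, and both solutions are entire in $x$. With $x_n=(j_n/S)^2$ and $x_0=0$, there is a constant $C_1$ such that
$$
\phi_n=\pm\sqrt{2x_n}\,u_{x_n},\qquad x_{n+1}-x_n\le C_1/S\quad\text{whenever }x_n\le3. \tag{3.3}
$$

On $[1/2,1]$ the potential $\mu/r^2$ is bounded. Variation of constants, the inequality $|\sin(at)/a|\le te^{|\operatorname{Im}a|t}$, and Gronwall's lemma give, on that interval,
$$
\begin{aligned}
&|u_x|\le CS(1-r)e^{S(1-r)\sqrt{|x|}} &&(x\in\mathbb C),\\
&|u_x|\le CS(1-r),\qquad |v_x|+h|u_x'|+h|v_x'|\le C&&(0\le x\le1).
\end{aligned} \tag{3.4}
$$

### 3.2. Differential equations in the spectral parameter

Since $J_\nu(r\omega)$ depends only on the product $r\omega$, it also satisfies a differential equation in $\omega$. This is a basic example of bispectrality [7]. We need a version adapted to the endpoint $r=1$. Let
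$$
s=S(1-r^2),\qquad z_x=4\partial_xv_x,\qquad A_x=4x\partial_x^2+6\partial_x,\qquad B_x=16\mu h^2\partial_x^2-4A_x .
$$

**Lemma 3.1.** *We have*
$$
su_x=hA_xu_x+z_x,\qquad sz_x=hA_xz_x+B_xu_x. \tag{3.5}
$$

*Proof.* Let $\vartheta=r\partial_r$ and $\kappa=2x\partial_x$. The equation $\mathcal H\psi=x\psi$ reads $(\vartheta^2-\vartheta-\mu)\psi=-S^2xr^2\psi$. The operator $\vartheta-\kappa$ commutes with $\vartheta$ and with multiplication by $xr^2$, so it maps solutions to solutions. Comparing values and derivatives at $r=1$ gives
$$
\vartheta u=\kappa u+u+Sv,\qquad \vartheta v=\kappa v+(h\mu-Sx)u .
$$
Applying these relations twice, we find that
$$
\begin{aligned}
(\vartheta^2-\vartheta-\mu)u&=(\kappa^2+\kappa)u+2S\kappa v-S^2xu,\\
(\vartheta^2-\vartheta-\mu)v&=(\kappa^2-\kappa)v+2(h\mu-Sx)\kappa u-2Sxu-S^2xv .
\end{aligned}
$$
Substitute the differential equation on the left and divide by $Sx$. The first line becomes the first identity in (3.5). The second becomes
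$$
sv=h(4x\partial_x^2+2\partial_x)v+4(\mu h^2-x)\partial_xu-2u ,
$$
and applying $4\partial_x$ gives the second identity. $\square$

### 3.3. The coefficients of a localized solution

Let $K\ge2$ be an integer, let $0<\tau\le1/2$, and suppose that $T=S\tau\ge36K$. Put $\Lambda=36K/\tau$. A *cutoff* is a function $\omega\in C^{2K}[0,1]$ that vanishes on $[0,1-\tau]$, equals $1$ near $r=1$, and satisfies $|\omega^{(i)}|\le\Lambda^i$ for $0\le i\le2K$.

We use the classical construction [10, Secs. 1.3–1.4]. Convolving a unit step with $2K+1$ normalized boxes of width $\tau/(6K+3)$ gives a function that rises from $0$ to $1$ on an interval of length $\tau/3$. Its $i$th derivative is bounded by $(18K/\tau)^i$ for $i\le 2K$. Let $\tilde\chi$ rise on $[1-\tau,1-2\tau/3]$ and let $\chi$ rise on $[1-2\tau/3,1-\tau/3]$. Then $\tilde\chi$, $\chi$, and $\chi^2$ are cutoffs, and $\chi\tilde\chi=\chi$.

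**Lemma 3.2.** *There is a constant $C_2$ such that, for any cutoff $\omega$, any $0\le x\le1$, any $\psi\in\{u_x,v_x\}$, and any $x_n>x$,*
$$
\left|\langle\omega\psi,\phi_n\rangle+\frac{h^2\psi(1)\phi_n'(1)}{x_n-x}\right|\le CT\left(\frac{C_2K}{T(x_n-x)}\right)^{K}.
$$

*Proof.* The function $(\mathcal H-x)(\omega\psi)$ has compact support in $(0,1)$. Hence, in $K$ applications of Green's identity only the first has a boundary term, and
$$
\langle\omega\psi,\phi_n\rangle=-\frac{h^2\psi(1)\phi_n'(1)}{x_n-x}+\frac{\langle(\mathcal H-x)^K(\omega\psi),\phi_n\rangle}{(x_n-x)^K}.
$$
With $U=\mu/r^2$, a direct calculation gives $(\mathcal H-x)(a\psi+bh\psi')=\tilde a\psi+\tilde bh\psi'$, where
$$
\tilde a=-h^2a''+2h(x-h^2U)b'-h^3U'b,\qquad \tilde b=-2ha'-h^2b''.
$$
Suppose that $|a^{(i)}|,|b^{(i)}|\le D\Lambda^i$ on $[1/2,1]$ for $i\le i_0$, where $i_0\le2K$. Then
$$
|\tilde a^{(i)}|,\ |\tilde b^{(i)}|\le Ch\Lambda\cdot D\Lambda^i,\qquad i\le i_0-2.
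$$
Here we used $h\Lambda\le1$ and Leibniz's rule. The Leibniz sums are bounded independently of $K$ because $|U^{(k)}|\le C(k+1)!\,2^k$, $\binom ik\le(2K)^k/k!$, and $4K/\Lambda\le1/18$.

Start from $(a,b)=(\omega,0)$ and iterate $K$ times. By (3.4), $|\psi|+h|\psi'|\le CT$ on the support of $\omega$. Therefore $|(\mathcal H-x)^K(\omega\psi)|\le CT(Ch\Lambda)^K$, and $h\Lambda=36K/T$. $\square$

Thus a localized Dirichlet solution is very nearly a finite Fourier–Bessel expansion, while a localized Neumann solution has a tail given by an explicit rational function.

## 4. A nearly orthogonal transform from a conformal map

Let $0<\beta\le1/2$ and $b=1+\beta$. In the closed upper half-plane define
$$
\zeta(r)=\int_0^r\Big(\frac{b^2-t^2}{1-t^2}\Big)^{1/2}dt,
$$
with the branch that is positive on $(-1,1)$. Write $\zeta_1=\zeta(1)$. The intervals $[1,b]$ and $[-b,-1]$ are mapped to the vertical segments from $\pm\zeta_1$ to $\pm\zeta_1+\mathrm iH$, and $\operatorname{Im}\zeta=H$ for real $|r|\ge b$. Since $1\le(b+t)/(1+t)\le1+\beta$ for $t\ge0$, we have
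$$
\begin{gathered}
H\ge\int_1^b\Big(\frac{b-t}{t-1}\Big)^{1/2}dt=\frac{\pi\beta}2,\\
1\le\zeta_1\le\sqrt{1+\beta}\int_0^1\Big(1+\frac\beta t\Big)^{1/2}dt\le1+\frac\beta2\log\frac1\beta+C\beta .
\end{gathered} \tag{4.1}
$$

Let $\theta(r)=\pi\zeta(r)/\zeta_1$. The map $r\mapsto\cos\theta(r)$ carries the measure $r^{2\nu+1}dr$ on $[0,1]$ to a measure on $[-1,1]$. Take the $M$-point Gauss rule for that measure. Let $r_k$ be the preimages of its nodes, and let $w_kr_k^{2\nu+1}$ be its weights. This defines a rule for which $\mathcal E[r^{2\nu+1}\cos k\theta]$ vanishes when $0\le k<2M$ and has modulus at most $1$ for all $k$.

**Proposition 4.1.** *Let $\nu\ge0$. If $2\pi(1-\beta)M\ge\zeta_1(2j_N+1)$, then this rule has defect at most $CN\beta^{-1}e^{-\pi\beta j_N}$.*

*Proof.* It suffices to bound $\mathcal E[f^2]$ for $f\in V_N$ with $\|f\|=1$. We can write $f^2=r^{2\nu+1}\Psi(r)$, where $\Psi$ is even and entire. By (3.1) and the Cauchy–Schwarz inequality, $|\Psi(r)|\le CNe^{2j_N|\operatorname{Im}r|}$ for $|r|\ge1$. As a function of $\theta$, $\Psi$ has the cosine coefficients
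$$
a_k=\frac1{\zeta_1}\int_{-1}^1\Psi(r)e^{\mathrm ik\theta(r)}\zeta'(r)\,dr .
$$

Let $k\ge2M$. We apply Cauchy's theorem in the half-strip $|\operatorname{Re}r|<2$, $\operatorname{Im}r>0$, noting that the singularities at $\pm1$ are integrable.

The integrals over $[1,b]$ and $[-b,-1]$ cancel. Indeed, $\Psi e^{\mathrm ik\theta}$ takes equal values at $r$ and $-r$ there, while $\zeta'$ takes opposite values. On $[b,2]$ and $[-2,-b]$ we have $|\zeta'|\le1$, so these intervals contribute at most $CNe^{-k\pi H/\zeta_1}$.

For $|r|\ge2$ we have $|\zeta'^2-1|\le\beta$, and hence $|\zeta'-1|\le\beta$. This gives $\operatorname{Im}\zeta(\pm2+\mathrm iy)\ge H+(1-\beta)y$. By the assumption on $M$, the integrand on the vertical sides is at most $CNe^{-k\pi H/\zeta_1}e^{-y}$. For the same reason, the integral over a horizontal segment at height $y$ tends to zero as $y\to\infty$.

We conclude that $|a_k|\le CNe^{-k\pi H/\zeta_1}$ for $k\ge 2M$. Using (4.1) and $2\pi M/\zeta_1\ge2j_N$, we obtain
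$$
|\mathcal E[f^2]|\le\sum_{k\ge2M}|a_k|\le CN\beta^{-1}e^{-\pi\beta j_N}.\qquad\square
$$

*Proof of the upper bound in Theorem 1.1.* If $c$ is small, then $1\le L\le cN$ forces $N$ to be large. Take $L'=L+3\log N$ and $\beta=L'/(\pi j_N)\le1/2$. The defect in Proposition 4.1 is then at most $C\epsilon/N\le\epsilon$. By (3.1) and (4.1), the least admissible $M$ satisfies
$$
M\le\frac{j_N}\pi\Big(1+\frac\beta2\log\frac1\beta+C\beta\Big)+C\le N+\frac{L'}{2\pi^2}\log\frac N{L'}+CL'.
$$
Finally, $L'\log(N/L')\le L\log(N/L)+3\log^2N$. $\square$

## 5. A lower bound for arbitrary points and weights

From now on $\nu\ne1/2$, $N$ is large, and we are given an $M$-point rule with defect at most $\epsilon$, where $0<\epsilon\le1/e$. Table 1 lists the parameters of the argument. In it, $C_3=\max(36,C_1,eC_2)$.

| Parameter | Role | Value |
|---|---|---|
| $N_0$ | Number of modes kept | free, $N/2\le N_0\le N$ |
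| $\delta$ | Spectral margin | free, $0<\delta\le1/8$ |
| $S=1/h$ | Frequency scale | $j_{N_0}$ |
| $K$ | Smoothness of the cutoffs | $\lceil\log(N^{\nu+5}/\epsilon)\rceil$ |
| $T=S\tau$ | Scaled width of the cutoffs | $C_3K/\delta$ |

*Table 1. Parameters in the lower bound.*

We assume that one of the following holds:
$$
\text{(I)}\quad T\le S/2\ \text{ and }\ x_{N+1}\ge1+\delta;\qquad\qquad\text{(II)}\quad N_0=N\ \text{ and }\ T\le N^{1/3}.
$$
In both cases $S\asymp N$ and $\log N\le K\le T\le S/2$. The right-hand side in Lemma 3.2 is now at most
$$
CTe^{-K}\big(\delta/(x_n-x)\big)^K. \tag{5.1}
$$
We write $\Omega=[0,1-\delta]\times[0,1]$ and $\Omega'=[0,1-2\delta]\times[0,1]$.

### 5.1. The error on Dirichlet solutions

We first pass from the discrete spectrum $x_1,\dots,x_N$ to a continuum of spectral parameters.

**Lemma 5.1.** *Let $\omega\in\{\chi,\chi^2\}$ and $W(x,y)=\mathcal E[\omega u_xu_y]$. On $\Omega$, the function $W$ and its partial derivatives of order at most $8$ are bounded by $\eta=C\epsilon T^{20}/S$.*

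*Proof.* Let $\|f\|_*^2=\sum_kw_kf(r_k)^2+\|f\|^2$. Then $|\mathcal E[fg]|\le\|f\|_*\|g\|_*$, and $\|f\|_*\le\sqrt3\|f\|$ on $V_N$. Let $\Pi$ be the orthogonal projection onto $V_N$, and call $f$ *resolved* if $\|f-\Pi f\|_*\le\epsilon/N$. For resolved $f$ and $g$, splitting off the projections gives
$$
|\mathcal E[fg]|\le2\epsilon\,(\|f\|+1/N)(\|g\|+1/N). \tag{5.2}
$$

Let $f$ be any cutoff times $u_x$, where $0\le x\le\min(1,x_{N+1}-\delta)$. Since $u_x(1)=0$, Lemma 3.2 and (5.1) give
$$
\sum_{n>N}n^{\nu+1}|\langle f,\phi_n\rangle|\le CTe^{-K}N^{\nu+2}\le C\epsilon N^{-2}.
$$
Here we bounded the last factor of (5.1) by $1$ for the $\mathcal O(N)$ indices with $x_n\le2$, and by $x_n^{-\nu-3}$ for the others. By (3.2), the expansion of $f$ converges uniformly and $|f-\Pi f|\le C\epsilon N^{-2}\phi_1$. Hence $f$ is resolved. Also, $\|f\|\le CT^{3/2}S^{-1/2}$ by (3.4).

Next, we approximate $W$ by a polynomial. By (3.2) and (3.4), $|u_x|\le CSe^{4T}\phi_1$ on $[1-\tau,1]$ for complex $|x|\le16$. So $|W|\le CS^2e^{8T}$ for $|x|,|y|\le16$. Let $W_d$ be the Taylor polynomial of $W$ of degree $d=\lceil5T\rceil$ in each variable. For $|x|,|y|\le2$,
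$$
|W-W_d|\le CS^2e^{8T}8^{-d}\le CS^2e^{-K}\le C\epsilon/S .
$$
By Cauchy's estimates, the same bound holds on $\Omega$ for derivatives of order at most $8$. By Markov's inequality for $W_d$, each derivative costs a factor of at most $Cd^2$. It therefore suffices to prove that $|W|\le C\epsilon T^4/S$ on $\Omega$.

In case (I), we write $\omega u_xu_y=(\omega u_x)(\tilde\chi u_y)$. Both factors are resolved, so (5.2) gives $|W|\le C\epsilon T^3/S$.

In case (II), fix $x\in[0,1-\delta]$. Then $\omega u_x$ is resolved. Applying (5.2) to all unit vectors $g\in V_N$ and using (3.3), we obtain
$$
\sum_{n\le N}x_nW(x,x_n)^2\le C\epsilon^2T^3/S,
$$
and the same bound holds for $W_d$. Let $Y$ be the maximum of $|W_d(x,\cdot)|$ on $[0,1]$. By Markov's inequality, $|W_d(x,\cdot)|\ge Y/2$ on a subinterval of length $1/(4d^2)$. The right half of this subinterval lies in $[1/(8d^2),1]$. It contains at least $cN/d^2$ of the $x_n$, by (3.3) and $d^2=\mathcal O(N^{2/3})$. Hence $cNd^{-4}Y^2\le C\epsilon^2T^3/S$, which gives $Y\le C\epsilon T^{7/2}/S$. $\square$

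### 5.2. From Dirichlet solutions to Neumann solutions

The next lemma is the only place where $\mu\ne0$ is used, and it is the source of the exponent $3$.

**Lemma 5.2.** *For $\omega\in\{\chi,\chi^2\}$ and $(x,y)\in\Omega'$,*
$$
\big|\partial_x\partial_y\,\mathcal E[\omega v_xv_y]\big|\le C\eta,\qquad\big|\partial_x^4\,\mathcal E[\omega v_xu_y]\big|\le CS^3\eta .
$$

*Proof.* Let $P=\mathcal E[\omega z_xu_y]$, $Q=\mathcal E[\omega u_xz_y]$, and $R=\mathcal E[\omega z_xz_y]$. Since $z_x=4\partial_xv_x$, we must bound $R$ and $\partial_x^3P$.

In each of the products $su_xu_y$, $sz_xu_y$, $su_xz_y$, and $sz_xz_y$, the identities (3.5) can be applied to either factor. Equating the two results and writing $\Delta=A_x-A_y$, we obtain
$$
Q=P+h\Delta W,\qquad R=h\Delta P+B_xW,\qquad R=-h\Delta Q+B_yW,\qquad h\Delta R=B_yP-B_xQ .
$$
The first three relations give
$$
2h\Delta P=-(B_x-B_y)W-h^2\Delta^2W .
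$$
Thus $h\Delta P$ and $R$ are combinations of derivatives of $W$ of order at most $4$. The coefficients are polynomials in $x$, $y$, $h$, and $\mu$. Lemma 5.1 now gives $|R|\le C\eta$.

Since $B_x-B_y=16\mu h^2(\partial_x^2-\partial_y^2)-4\Delta$, the first and fourth relations give
$$
16\mu h^3(\partial_x^2-\partial_y^2)P=4h\Delta P-h^2\Delta R-h^2B_x\Delta W. \tag{5.3}
$$
The right-hand side is a combination of the same kind, of order at most $6$.

We now have two second-order equations for $P$. In the variables $p=x+y$ and $q=x-y$,
$$
\partial_x^2-\partial_y^2=4\partial_p\partial_q,\qquad\Delta=4q(\partial_p^2+\partial_q^2)+8p\,\partial_p\partial_q+12\partial_q .
$$
Because $\mu\neq0$, the functions
$$
F=P_{pq},\qquad G=q(P_{pp}+P_{qq})+3P_q
$$
and their derivatives of order at most $2$ are bounded by $CS^3\eta$ on $\Omega$. This bounds $P_{ppq}=F_p$ and $P_{pqq}=F_q$. Differentiating $G$ gives
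$$
P_{ppp}=G_{pq}-4F_q-q(F_{pp}+F_{qq}),\qquad 5P_{qqq}+qP_{qqqq}=G_{qq}-2F_p-qF_{pq}.
$$
The first equation bounds $P_{ppp}$. If $Z$ denotes the right-hand side of the second, then
$$
P_{qqq}(p,q)=\int_0^1t^4Z(p,tq)\,dt .
$$
The path of integration joins $(x,y)$ to the diagonal point with both coordinates equal to $(x+y)/2$. It lies in $\Omega$ when $(x,y)\in\Omega'$. Hence all third derivatives of $P$ are bounded by $CS^3\eta$ on $\Omega'$. $\square$

### 5.3. A lower bound for rational functions

By Lemma 3.2, the tail of a combination of localized Neumann solutions is essentially a rational function. We need to know that it cannot be too small. Geometrically spaced poles go back to Newman [14], and the rate below is the one familiar from Zolotarev bounds for Cauchy matrices [4].

**Lemma 5.3.** *Let $\ell>0$ and $0<\xi_1<\dots<\xi_m\le1$ with $\xi_{i+1}\ge e^\ell\xi_i$. Put $\rho=\min(\ell,1)/(2m)$. If $\sum_i|\alpha_i|=1$, then there is an index $l$ such that*
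$$
\Big|\sum_{i=1}^m\frac{\alpha_i}{\sigma+\xi_i}\Big|\ge\frac{e^{-\pi^2/\ell}}{12m^2}\qquad\text{for all }\sigma\in[\xi_l,(1+\rho)\xi_l].
$$

*Proof.* Denote the sum by $\mathcal R(\sigma)$. Suppose that each of the $m$ intervals contains a point $\sigma_l$ at which the inequality fails. For $k\neq l$ we have $|\sigma_l-\sigma_k|\ge(1-\rho/\ell)|\xi_l-\xi_k|>0$. Lagrange interpolation of the polynomial $\mathcal R(\sigma)\prod_k(\sigma+\xi_k)$ gives $\alpha_i=\sum_lc_{il}\mathcal R(\sigma_l)$, where
$$
|c_{il}|=\frac{\prod_k(\sigma_l+\xi_k)\prod_{k\ne l}(\sigma_k+\xi_i)}{\prod_{k\ne l}|\sigma_l-\sigma_k|\prod_{k\ne i}|\xi_i-\xi_k|}.
$$
This exceeds its value at $\sigma_k=\xi_k$ by a factor of at most $(1+\rho)^{2m}(1-\rho/\ell)^{-m}\le2e<6$. That value is $4\xi_i\xi_l(\xi_i+\xi_l)^{-1}\Gamma_i\Gamma_l\le2\Gamma_i\Gamma_l$, where
$$
\Gamma_i=\prod_{k\ne i}\frac{\xi_i+\xi_k}{|\xi_i-\xi_k|}\le\prod_{k\ge1}\coth^2\frac{k\ell}2\le\exp\Big(\frac2\ell\int_0^\infty\log\coth\frac t2\,dt\Big)=e^{\pi^2/(2\ell)}.
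$$
Hence $|c_{il}|\le12e^{\pi^2/\ell}$ and $\sum_i|\alpha_i|<1$, which is a contradiction. $\square$

### 5.4. Counting the points

If there are too few points, we can build a function that vanishes at all of them, has a square that the rule integrates accurately, and is not small. These three properties are incompatible.

**Proposition 5.4.** *In either case (I) or case (II),*
$$
M\ge N_0-5+\frac{\lambda}{2\pi^2}\log\frac1{3\delta},\qquad\text{where }\ \lambda=\log\frac1{\epsilon N^3T^{30}} .
$$

*Proof.* Since $M\ge N\ge N_0$, we may assume that $\lambda>0$. Put
$$
\ell=\frac{2\pi^2}\lambda,\qquad m=\Big\lfloor\frac1\ell\log\frac1{3\delta}\Big\rfloor .
$$
Then $\ell\ge1/K$ and $m\le K/\delta\le T$. It suffices to derive a contradiction from $M\le N_0+m-5$, which in particular implies $m\ge5$.

*The poles.* Among the numbers $x_n-1$ with $n>N_0$, let $\xi_1$ be the least that is at least $2\delta$. Let $\xi_{i+1}$ be the least that is at least $e^\ell\xi_i$. By (3.3) and induction, for $i\le m$,
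$$
\xi_i\le e^{(i-1)\ell}\Big(2\delta+\frac{C_1}S\sum_{k=0}^{i-1}e^{-k\ell}\Big)\le3\delta e^{(i-1)\ell}\le1 .
$$
The middle inequality uses $C_1(1+1/\ell)/S\le2C_1K/S\le C_3K/T=\delta$. Therefore the numbers $y_i=1-\xi_i$ lie in $[0,1-2\delta]$.

*A function that vanishes at every point.* Consider
$$
f=f_0+g,\qquad f_0\in V_{N_0},\qquad g=\chi\sum_{i=1}^m\alpha_iv_{y_i}.
$$
We impose the $M+4$ homogeneous linear conditions
$$
f(r_k)=0\quad(1\le k\le M),\qquad\sum_i\alpha_iy_i^k=0\quad(0\le k\le3). \tag{5.4}
$$
There are $N_0+m>M+4$ unknowns, so a nontrivial solution exists. In it $\underline\alpha\ne0$, because $\Phi$ has rank $N$. Normalize so that $\sum_i|\alpha_i|=1$, and put $X=S^{1/2}\|f\|$.

*An upper bound for $X$.* Lemma 5.2, the moment conditions in (5.4), and Taylor's theorem give
$$
|\mathcal E[g^2]|\le C\eta,\qquad|\mathcal E[g\phi_n]|\le CS^3\eta\quad(n\le N_0).
$$
It follows that $|\mathcal E[gf_0]|\le CS^{7/2}\eta\|f_0\|$. By (3.4), $\|g\|\le C(T/S)^{1/2}$, so $S^{1/2}\|f_0\|\le CT^{1/2}(1+X)$. Since $f$ vanishes at every point of the rule,
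$$
X^2=-S\,\mathcal E[f^2]\le S\big(C\eta+CS^{7/2}\eta\|f_0\|+\epsilon\|f_0\|^2\big)\le C\epsilon N^3T^{21}(1+X)^2 .
$$
Now $\epsilon N^3T^{21}=T^{-9}e^{-\lambda}$, and this is small because $T\ge\log N$. Therefore
$$
X\le CT^{-9/2}e^{-\lambda/2}. \tag{5.5}
$$

*A lower bound for $X$.* For $n>N_0$ we have $\langle f,\phi_n\rangle=\langle g,\phi_n\rangle$ and $h^2|\phi_n'(1)|\ge1/S$. By Lemma 3.2 and (5.1),
$$
|\langle f,\phi_n\rangle|\ge\frac1S\Big|\sum_i\frac{\alpha_i}{(x_n-1)+\xi_i}\Big|-CTe^{-K}.
$$
If $x_n-1$ lies in the interval provided by Lemma 5.3, then the first term is at least $e^{-\lambda/2}/(12ST^2)$. The second term is less than half of this, because $e^{-K}\le\epsilon N^{-5}$ and $e^{-\lambda/2}\ge e^{-\lambda}=\epsilon N^3T^{30}$.

The left endpoint of that interval is one of the numbers $x_n-1$, and its length is $\rho\xi_l\ge\delta/(Km)\ge T^{-2}$. By (3.3), it contains at least $S/(C_1T^2)$ of these numbers. Bessel's inequality now gives
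$$
X\ge cT^{-3}e^{-\lambda/2}.
$$
Since $T\ge\log N$, this contradicts (5.5) for large $N$. $\square$

## 6. Selecting the parameters

Wide cutoffs admit poles on nearly all scales and give the constant in Theorem 1.1. Narrow cutoffs keep the factor $T^{30}$ small and give the exponent in Theorem 1.2.

### 6.1. Wide cutoffs

*Proof of the lower bound in Theorem 1.1.* Here $K=L+\mathcal O(\log N)$. Take $N_0=N-\lceil C_3K\rceil$ and $\delta=2C_3K/S$, so that $T=S/2$. If $c$ is small, then $N$ is large, $N_0\ge N/2$, and $\delta\le1/8$. By (3.1),
$$
x_{N+1}-1\ge\frac{2(j_{N+1}-S)}S\ge\frac{2(\pi C_3K-C)}S\ge\delta,
$$
so we are in case (I).

We have $\log(1/(3\delta))=\log(N/K)+\mathcal O(1)$ and $\lambda\ge L-C\log N$. Proposition 5.4 therefore gives
$$
M\ge N+\frac L{2\pi^2}\log\frac NK-C(L+\log^2N).
$$
Replacing $K$ by $L$ in the logarithm changes the right-hand side by at most $L\log(K/L)\le K-L\le C\log N$. $\square$

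### 6.2. Narrow cutoffs

*Proof of Theorem 1.2.* Let $a=\sqrt{M-N}\le\log N$, and suppose that the defect is at most $\epsilon=N^{-3}(\log N)^{-31}e^{-90a}$. Then $K\le C\log N$. Take $N_0=N$ and $\delta=\frac13e^{-1-a/4}<1/8$. For large $N$,
$$
T\le Ce^{a/4}\log N\le N^{1/3},
$$
so we are in case (II). Proposition 5.4 gives
$$
\lambda\le\frac{2\pi^2(a^2+5)}{1+a/4}\le80a+100 .
$$
On the other hand,
$$
\lambda=31\log\log N+90a-30\log T\ge\log\log N+82a-C .
$$
These inequalities are incompatible for large $N$. $\square$

*Proof of Corollary 1.3.* The upper bound in (a) is Theorem 1.1 with $L=p\log N$. For the lower bound, either $M-N>\log^2N$, or Theorem 1.2 gives $90\sqrt{M-N}\ge(p-3)\log N-31\log\log N$.

For (b), apply Theorem 1.1 with $L=c_1N$, where $c_1\le c$ is so small that $\log(1/c_1)\ge4\pi^2C$. A rule with defect $0$ then has $M\ge N+Cc_1N-C\log^2N$. $\square$

## Conclusion

For each fixed order $\nu\ge0$ other than $1/2$, a DHT that is inverted by its positively weighted transpose to an accuracy of $e^{-L}$, where $1\le L\le cN$, needs $(2\pi^2)^{-1}L\log(N/L)+\mathcal O(L+\log^2N)$ extra samples in $(0,1)$. A mapped Gauss rule achieves this count. With only $o(\log^2N)$ extra samples, the defect is at least $N^{-3-o(1)}$.

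The lower bounds keep the frequencies at the Bessel zeros, and they do not restrict other inversion methods such as iteration. We have not proved here that the exponent $3$ is attained, nor found the coefficient of $\log^2N$ in Corollary 1.3(a).

## References

[1] C. An, A. Sommariva, and M. Vianello, *On the role of weak Marcinkiewicz–Zygmund constants in polynomial approximation by orthogonal bases*, arXiv:2601.04708.

[2] N. Baddour and U. Chouinard, *Theory and operational rules for the discrete Hankel transform*, J. Opt. Soc. Amer. A, 32 (2015).

[3] F. Bartel, *Required number of points in $L_2$ Marcinkiewicz–Zygmund inequalities*, arXiv:2608.25886.

[4] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017).

[5] P. G. Beckman and M. O'Neil, *A nonuniform fast Hankel transform*, arXiv:2411.09583.

[6] A. Bonami and A. Karoui, *Spectral decay of time and frequency limiting operator*, arXiv:1509.02646.

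[7] J. J. Duistermaat and F. A. Grünbaum, *Differential equations in the spectral parameter*, Comm. Math. Phys., 103 (1986).

[8] M. Guizar-Sicairos and J. C. Gutiérrez-Vega, *Computation of quasi-discrete Hankel transforms of integer order for propagating optical wave fields*, J. Opt. Soc. Amer. A, 21 (2004).

[9] N. Hale and L. N. Trefethen, *New quadrature formulas from conformal maps*, SIAM J. Numer. Anal., 46 (2008).

[10] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[11] H. F. Johnson, *An improved method for computing a discrete Hankel transform*, Comput. Phys. Commun., 43 (1987).

[12] H. J. Landau and H. Widom, *Eigenvalue distribution of time and frequency limiting*, J. Math. Anal. Appl., 77 (1980).

[13] D. Lemoine, *The discrete Bessel transform algorithm*, J. Chem. Phys., 101 (1994).

[14] D. J. Newman, *Rational approximation to $|x|$*, Michigan Math. J., 11 (1964).

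[15] F. W. J. Olver et al., eds., *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.

[16] A. Townsend, *A fast analysis-based discrete Hankel transform using asymptotic expansions*, SIAM J. Numer. Anal., 53 (2015); arXiv:1501.01652.

[17] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.

[18] H. Xiao, V. Rokhlin, and N. Yarvin, *Prolate spheroidal wavefunctions, quadrature and interpolation*, Inverse Problems, 17 (2001).

[19] L. Yu et al., *Quasi-discrete Hankel transform*, Opt. Lett., 23 (1998).

[20] R. Zhou and N. Grisouard, *Spectral solver for Cauchy problems in polar coordinates using discrete Hankel transforms*, arXiv:2210.09736.
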